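# Fast-Forwarding EM and Gradient Descent in Singular Statistical Models with Second-Order Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In singular statistical models, EM and fixed step-size gradient descent can need a number of iterations polynomial in the sample size $n$. Known remedies assume that the loss is homogeneous or has a prescribed order of growth. We show that, for analytic losses in fixed dimension, second-order information removes the slowdown at every singularity. A Gauss–Newton method applied to stretches of the orbit computes $T$ steps of the slow algorithm itself, with error $\epsilon$ per step, in $\mathrm{polylog}(T/\epsilon)$ iterations. This holds without convexity for gradient descent with step size below $2/L$, EM, alternating minimization and the heavy-ball method. The main ingredient is a structure theorem: every approximate orbit of such a method consists of polylogarithmically many polynomial arcs. As an application, in analytic likelihood models with arbitrary singularities, local initialization gives $\chi^2$-error $O(1/n)$ after $\mathrm{polylog}(n)$ iterations. This includes over-specified Gaussian mixtures with unknown weights, means and covariances.

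## 1 Introduction

Parameters are commonly estimated by iterating a map that decreases a sample loss $f_n$:
$$\theta^{t+1}=\Phi(\theta^t),\qquad \theta^t\in\mathbb R^d .$$
Gradient descent (GD) and Expectation-Maximization (EM) are the standard examples. If the Fisher information is invertible, $O(\log n)$ steps reach the statistical radius. If it is singular, polynomially many steps can be necessary [8]. For instance, the analysis in [6] of a two-component location-scale mixture uses about $n^{3/4}$ EM steps to reach radius about $n^{-1/8}$.

Ren, Zhuo, Sanghavi and Ho [15] restored the logarithmic count by dividing the step size by the largest Hessian eigenvalue. Their theory requires a locally convex, homogeneous population loss, in which all curvatures vanish at the same rate. They left the inhomogeneous theory open. Over-specified models are typically inhomogeneous and nonconvex, with curved valleys and several time scales. A single fast direction already keeps the normalized step size bounded.

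**Contribution.** We use second-order information to skip along the orbit of the slow algorithm.

1. **General theory.** For a broad class of analytic descent methods, any $T$ consecutive iterates lie near $\mathrm{polylog}(T)$ polynomial arcs (Theorem 1). An algorithm that evaluates only $\Phi$ and its Jacobian produces such an orbit, up to negligible errors per step, in $\mathrm{polylog}(T)$ iterations (Theorem 2). The bounds involve no growth exponent or Łojasiewicz constant. They are therefore uniform over sample losses, and they hold through saddle points and plateaus.
2. **Statistical consequences.** In analytic likelihood models, the last iterate attains $\chi^2$-error $O(1/n)$ from a local initialization (Theorem 3). We apply this to over-parameterized generalized linear models and Gaussian mixtures.

**Related works.** Polyak steps [14] and exponentially increasing steps [9] also give logarithmic counts under homogeneity-type conditions. Davis, Drusvyatskiy and Jiang [5] obtain nearly linear convergence under fourth-order growth. Wang, Charisopoulos and Fazel [18] develop that approach for over-parameterized Gaussian mixtures. Extrapolating a slow iteration is an old idea, used in EM acceleration [16] and projective integration [7]. We know of no earlier polylogarithmic bound for following these discrete algorithms on general analytic losses.

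The regularity of continuous-time gradient trajectories is the subject of [10, 11] and of the recent non-oscillation preprints [21, 22]. Results for flows do not settle our question. Our maps need not be invertible, and their orbits can spiral infinitely often. Moreover, classical interpolation of a map by a flow [4, 13] has an error that is fixed once the step size is fixed. We use that interpolation idea only on approximate center manifolds, and we prove a variation bound for the non-gradient flows that result.

Other borrowed ideas are Yomdin's quantitative Sard theorem [20], derivative bounds on cells [12], Verdier-type regularity [17], the Łojasiewicz length argument [1, 2], and Watanabe's normal form of the likelihood [19].

**Organization.** Section 2 gives the general theory, Section 3 the examples, and Section 4 concludes. Proofs are in Appendices A–D.

**Notation.** Norms are Euclidean or operator norms, and $\Delta z(s)=z(s+1)-z(s)$. The letter $a$ denotes constants depending only on $d$. An *$\epsilon$-orbit* is a sequence with $\|\theta^{t+1}-\Phi(\theta^t)\|\le\epsilon$ for all $t$. Arithmetic is exact.

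## 2 General Theory of Fast-Forwarding

Let $M\ge2$ and let $\Theta\subset\mathbb B(0,M)$ be compact. We consider a map $\Phi$ and a loss $f$ related through a matrix function $B$ by
$$B(\theta)\,(\Phi(\theta)-\theta)=-\nabla f(\theta).\tag{1}$$
The matrix $B$ need not be symmetric, and the algorithm does not need to know it.

**(W.1)** (Analyticity) For each $\theta\in\Theta$, the functions $f$, $B$ and $B^{-1}$ extend holomorphically to the complex ball of radius $1/M$ about $\theta$. They are bounded there by $M$.

**(W.2)** (Descent) For each $\theta\in\Theta$,
$$f(\Phi(\theta))\le f(\theta)-M^{-1}\|\Phi(\theta)-\theta\|^2 .$$
If moreover $\|\Phi(\theta)-\theta\|\le1/M$, then $B+B^\top-\nabla^2f\succeq M^{-1}I$ at $\theta$.

The matrix inequality is the infinitesimal form of descent. For quadratic $f$ it is the classical Householder–John condition on a matrix splitting.

**Proposition 1.** *Suppose that $f$, and the surrogates in (b), are holomorphic near a compact convex set containing all points visited during a step from $\Theta$. Suppose that $\nabla^2f\preceq LI$ on this set. Then the following methods satisfy (1), (W.1) and (W.2) for some $M$.*

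*(a) GD with step size $0<\eta<2/L$.*

*(b) Cyclic block majorization–minimization. At the current point $x$, block $i$ moves to the stationary point of a strongly convex surrogate $Q_i(\cdot\,|\,x)$ that majorizes $f$ in that block and equals $f(x)$ at $x_i$. When their subproblems are strongly convex, this includes EM, proximal point and alternating minimization.*

*(c) The heavy-ball method $v^+=\beta v-\eta\nabla f(x)$, $x^+=x+v^+$, with $0<\beta<1$ and $0<\eta<2(1-\beta)/L$. Here the loss is $f(x)+\beta\|v\|^2/(2\eta)$.*

Throughout, $\Lambda$ is a power of two with $\Lambda\ge M^{a}+\log_2T$, for a sufficiently large $a$. Put
$$\epsilon_0=2^{1-\Lambda^3},\qquad \epsilon_1=\Lambda^{-3\Lambda/4}.$$

**Theorem 1** (Structure of orbits). *Assume (W.1) and (W.2), and let $\theta^0,\dots,\theta^T\in\Theta$ be an $\epsilon_0$-orbit. Then $\{0,\dots,T\}$ splits into at most $\Lambda^a$ intervals, called epochs, with the following property. On each epoch the iterates lie within $1/\Lambda$ of one point of $\Theta$, and there is a polynomial $p$ of degree at most $\Lambda$ with $\|\theta^t-p(t)\|\le\epsilon_1$.*

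Strict descent cannot be dropped. GD on $\theta^2/2$ with $\eta=2$ has the orbit $(-1)^t$, which needs at least $T/(\Lambda+1)$ epochs.

**The OrbitNewton algorithm.** Put
$$m=\Lambda^4,\qquad N=\Lambda^9,\qquad \mathrm{tol}(\tau)=2^{-\Lambda^3}(\tau/2^\Lambda)^{3\Lambda}.$$
Suppose the orbit is known up to time $t<T$. One iteration tries, in decreasing order, every power of two $\tau$ that divides $t$ and satisfies $\Lambda\le\tau\le t$. Let $s_1,\dots,s_N$ be the Chebyshev nodes of $[t,t+\tau]$.

1. *Predict.* Let $q$ be the polynomial of degree at most $\Lambda$ that interpolates the orbit at the times $t-i\tau/\Lambda$, $0\le i\le\Lambda$.
2. *Correct.* Repeat $\Lambda$ times: replace $q$ by $q+\zeta$, where $\zeta$ minimizes
$$\sum_{i=1}^N\big\|q(s_i+1)-\Phi(q(s_i))+\zeta(s_i+1)-D\Phi(q(s_i))\zeta(s_i)\big\|^2$$
over polynomials of degree at most $m$ with $\zeta(t)=0$. Reject $\tau$ if at any stage some $q(s_i)$ is farther than $1/\Lambda$ from $\theta^t$.
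3. *Test.* Accept $\tau$ if $\|q(s_i+1)-\Phi(q(s_i))\|\le\mathrm{tol}(\tau)$ for all $i$.

At the first accepted $\tau$, store $q$, which defines $\theta^s=q(s)$ for $t\le s\le t+\tau$, and advance to time $t+\tau$. If no length is accepted, take one ordinary step.

**Theorem 2** (Fast-forwarding). *Assume (W.1) and (W.2). Let $T'\le T$ be such that the output of OrbitNewton satisfies $\theta^0,\dots,\theta^{T'}\in\Theta$. Then every step from one of these points has error at most $\epsilon_0$, and at most $\Lambda^a$ iterations start before time $T'$.*

*Hence, as long as the orbit stays in $\Theta$, computing $T$ steps with error $\epsilon$ per step takes $(M\log(2T/\epsilon))^a$ arithmetic operations and evaluations of $\Phi$ and $D\Phi$.*

**On the meaning of the output.** The output is a run of the slow algorithm with rounding errors of size $\epsilon_0$. If $\Phi$ is nonexpansive, it is within $T\epsilon_0$ of the exact orbit. In general an exact orbit can be exponentially sensitive to rounding, and we do not claim to track it.

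**On the cost.** One iteration uses $O(\Lambda^{11})$ evaluations, and linear algebra polynomial in $d$ and $\Lambda$. The exponent in the number of iterations depends on $d$. Iterating a polynomial surrogate of $\Phi$ would also save passes over the data, but would still take $T$ sequential steps.

**Statistical rate.** Let $X_1,\dots,X_n$ be i.i.d. with density $p_{\theta^*}$, and let $f_n$ be the averaged negative log-likelihood. We assume neither identifiability nor any condition on the Fisher information.

**(W.3)** (Analytic model) The densities have a common support, and $p_\theta(x)/p_{\theta^*}(x)$ is holomorphic on a complex ball about $\theta^*$. A function $\Xi(x)$ with $\mathbb E\,\Xi^3<\infty$ bounds this ratio on the complex ball and bounds its reciprocal on the real ball.

**Theorem 3.** *Assume (W.3). Suppose that, with probability tending to one, $(\Phi_n,f_n)$ satisfies (1), (W.1) and (W.2) on a fixed ball about $\theta^*$ with $M\le\mathrm{polylog}(n)$. Suppose also that, on this event, the descent constant and the bounds on $B^{\pm1}$ at real points are independent of $n$.*

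*Then there are $r_0,C_0>0$ such that the following holds for each $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$. From every $\theta^0\in\mathbb B(\theta^*,r_0)$, OrbitNewton with $T=\lceil n/\log n\rceil$ and an admissible $\Lambda=\mathrm{polylog}(n)$ uses $\mathrm{polylog}(n)$ iterations, and*
$$\chi^2(p_{\theta^T}\,\|\,p_{\theta^*})\le \frac{C_0}{n\delta}.$$

Let $\Theta^*=\{\theta:p_\theta=p_{\theta^*}\}$. By the Łojasiewicz inequality, $\chi^2\gtrsim\mathrm{dist}(\theta,\Theta^*)^{\alpha+2}$ near $\theta^*$ for some $\alpha\ge0$. The statistical radius is therefore $O(n^{-1/(\alpha+2)})$. The algorithm does not use $\alpha$. The guarantee concerns the last iterate, whereas the singular-case guarantee of [15] concerns the best one.

## 3 Examples

### 3.1 Generalized linear models

Let $Y=\mu_{\theta^*}(X)+\xi$, where $X$ is bounded, $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and
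$$\mu_\theta(x)=\sum_{j=1}^k b_j\,g(x^\top w_j),\qquad\theta=(b_j,w_j)_{j\le k}.$$
The link $g$ is real-analytic. Units of $\theta^*$ may coincide or vanish, which produces both fast and slow directions.

**Corollary 1.** *Apply OrbitNewton to GD on the least-squares loss, with a sufficiently small constant step size. With the initialization, horizon and probability of Theorem 3, it attains $\mathbb E_X(\mu_{\theta^T}-\mu_{\theta^*})^2=O(1/(n\delta))$ in $\mathrm{polylog}(n)$ iterations.*

### 3.2 Gaussian mixture models

Consider $\sum_{j\le k}\pi_j\,\mathcal N(\mu_j,\Sigma_j)$ with all parameters unknown. The number $k$ and the dimension are fixed. Let $\theta$ be the natural parameter of the complete-data exponential family, and let $\Phi_n$ be the EM map.

**Corollary 2.** *(i) Fix a compact convex set $\mathcal K$ of nondegenerate parameters. For any data with $\max_i\|X_i\|\le\log n$, Theorem 2 applies to EM on $\Theta=\{\theta\in\mathcal K:\Phi_n(\theta)\in\mathcal K\}$ with $M\le\mathrm{polylog}(n)$. Thus $T$ EM steps in $\Theta$ cost $n\,\mathrm{polylog}(nT/\epsilon)$ operations.*

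*(ii) Let $\theta^*$ be any parameter with positive weights that represents the true density. Its components may coincide. Then the conclusion of Theorem 3 holds for EM.*

The same proof covers the symmetric model $\frac12\mathcal N(-\mu,\sigma^2)+\frac12\mathcal N(\mu,\sigma^2)$ of [6], fitted to $\mathcal N(0,1)$. Its fourth cumulant is $-2\mu^4$, so $\chi^2\gtrsim\mu^8$ locally. The radius $n^{-1/8}$ is thus reached in $\mathrm{polylog}(n)$ iterations.

## 4 Conclusion

In fixed dimension, second-order information removes the polynomial iteration counts of analytic descent methods, whatever the singularity. Our exponents are large and unoptimized, and we make no claim about practical performance. It remains open how the exponent must depend on $d$.

## Appendix A. Variation Along Dissipative Flows

In Appendices A–C, the letters $C$, $c$ and $K$ denote positive quantities with $C,1/c\le M^a$ and $K\le\Lambda^a$. They may change from line to line, and $O(\cdot)$ hides a factor $C$. By the choice of $\Lambda$, every $C$ that occurs is at most $\Lambda^{1/8}$. We write $\mathbb B$ for the closed unit ball.

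A semialgebraic set has *complexity $K$* if it is described by at most $K$ polynomials of degree at most $K$, with arbitrary real coefficients. When the number of variables is bounded in terms of $d$, quantifier elimination and cylindrical decomposition increase complexity polynomially [3]. We use these standard consequences:

- First-order definitions and semialgebraic selections preserve complexity $K$.
- Sets have at most $K$ components, and functions of one variable have at most $K$ smooth monotone pieces.
- The frontier $\bar Z\setminus Z$ has smaller dimension than $Z$. A function on an open set is $C^2$ outside a subset of smaller dimension.

All semialgebraic objects below have complexity $K$. To *shrink* an open set means to remove a relatively closed semialgebraic subset of smaller dimension.

**Proposition 2.** *Let $f$ and the entries of a matrix $A$ be polynomials of degree at most $K$. Suppose that on $\mathbb B$*
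$$|f|\le e^K,\qquad\|A\|+\|DA\|\le C,\qquad A+A^\top\succeq cI .$$
*Let $e^{-K}\le\varepsilon\le1\le T\le e^K$. Let $x$ be a Lipschitz curve in the interior of $\mathbb B$, defined on an interval of length at most $T$, with*
$$\|x'+A(x)\nabla f(x)\|\le\varepsilon/T\quad\text{a.e.}$$
*Then for every semialgebraic $(1/\varepsilon)$-Lipschitz function $h:\mathbb B\to[-1,1]$, the total variation of $h\circ x$ is at most $K$.*

Call a function $w(t)\ge0$ *tame* if its domain splits into $K$ intervals $J$ with $|J|\int_Jw^2\le1$. A tame function has integral at most $K$. By taking common refinements and cutting intervals into equal parts, a sum of $K$ tame functions multiplied by $K$ is tame. For the same reason, the bound $1$ may be replaced by $1/K$. We will show that $|(h\circ x)'|$ is tame.

Put $\psi(z)=z/(1+|z|)$. For $b\ge e^{-K}$ and $|z|\le e^K$,
$$\frac1{b+|z|}\le9\sum_{0\le i\le K}\frac{d}{dz}\,\psi\Big(\frac z{2^ib}\Big).\tag{2}$$
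Indeed, the single term with $(b+|z|)/2<2^ib\le b+|z|$ suffices.

### A.1 Three semialgebraic lemmas

**Lemma 1.** *Let $U\subset\mathbb R^j$ be bounded and open, and let $\varphi:U\to[-1,1]$ be semialgebraic. After shrinking $U$, we have $\|\nabla\varphi(u)\|\le C/\mathrm{dist}(u,\partial U)$.*

*Proof.* Shrink $U$ so that $\varphi$ is $C^2$ and each $\partial_i^2\varphi$ has locally constant sign. Then $\varphi$ is convex or concave on each coordinate segment in $U$. Its slope at the midpoint of a segment of length $2r$ is at most $2/r$. ∎

**Lemma 2.** *Let $F(u,y)$ be semialgebraic and $C^1$ in $y$, and let $\rho,b>0$. There are $K$ semialgebraic functions $c_i(u)$ such that*
$$\|y\|\le2\rho,\quad\|\nabla_yF(u,y)\|\le Cb/\rho\quad\Longrightarrow\quad\min_i|F(u,y)-c_i(u)|\le b .$$

*Proof.* Fix $u$ and let $V$ be the set of values of $F$ at such points. Select one such point $y(v)$ for each $v\in V$. This curve has $K$ coordinatewise monotone pieces, so its length is at most $K\rho$. Differentiating $F(u,y(v))=v$ gives $1\le(Cb/\rho)\|y'(v)\|$. Hence $V$ has measure at most $Kb$. It also has at most $K$ components. Take their left endpoints, shifted by $0,b,\dots,Kb$. ∎

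**Lemma 3.** *Let $g$ be semialgebraic and $C^1$ on an open set $\mathcal W\subset U\times\{\|y\|<C\}$, where $U\subset\mathbb R^j$ is open. Suppose that $|g|\le e^K$ and that $\partial_ug(u,\cdot)$ is bounded for each $u$. Let $b,\rho\ge e^{-K}$. After shrinking $U$, there are $K$ semialgebraic $C^1$ functions $\varphi_i:U\to[-1,1]$ such that, on $\mathcal W$ and for all $v\in\mathbb R^j$,*
$$|\partial_ug\cdot v|\le C\big(b+|g|+(\rho+\|y\|)\|\nabla_yg\|\big)\sum_i|d\varphi_i(u)\,v| .$$

*Proof.* Let $\ell_{u,y}$ be the covector $\partial_ug$ divided by the bracket. For fixed $u$, these covectors form a bounded set. Choose from this set a basis of its span whose volume is at least half the supremum. By Cramer's rule, every $\ell_{u,y}$ is a combination of this basis with coefficients of modulus at most $2$.

Select the corresponding points $y_l(u)$ semialgebraically. After shrinking $U$, their number is locally constant and they are $C^1$. Put $g_l(u)=g(u,y_l(u))$. The chain rule gives
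$$|\ell_{u,y_l(u)}v|\le\frac{|dg_l\,v|}{b+|g_l|}+\frac{\|dy_l\,v\|}{\rho+\|y_l\|}.$$
Apply (2) to $g_l$ and to the coordinates of $y_l$. Extend the resulting functions by zero where they are undefined. ∎

### A.2 An energy estimate

**Lemma 4.** *Let $\|P(t)\|\le C$ and $P+P^\top\succeq cI$. There are $\kappa\ge c$ and $C_1\le C$ with the following property. On an interval $J$ of length at most $T$, let $y$ be $e^K$-Lipschitz with $\|y\|\le C$, let $\gamma$ be continuous, and suppose that*
$$|J|\int_Jw^2\le\kappa^2,\qquad\|Py'+\gamma\|\le w\,(\varepsilon+\|y\|).$$
*Suppose that for all powers of two $\rho\in[\varepsilon,C]$ and $b\in[e^{-K},e^K]$, there are $K$ Lipschitz functions $g$ such that*

*(i) each satisfies $|g'-\langle\gamma,y'\rangle|\le w\big(b+|g|+(\rho+\|y\|)\|\gamma\|\big)$;*

*(ii) whenever $\|y\|\le2\rho$ and $\|\gamma\|\le C_1b/\rho$, one of them has $|g|\le b$.*

*Then $\|y'\|/(\varepsilon+\|y\|)$ is tame on $J$.*

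*Proof.* Fix $\rho$. An *event* is an interval $I\subset J$ with $\|y\|\le\rho$ at its left end and $|I|\int_I\|y'\|^2=\rho^2$. We show that there are at most $K$ non-overlapping events.

On an event, $\|y\|\le2\rho$ by Cauchy–Schwarz. Its energy $\int_I\|y'\|^2=\rho^2/|I|$ lies in $[b,2b)$ for an admissible $b$. Moreover,
$$\int_I\|\gamma\|^2\le Cb+C\rho^2/|J|\le Cb .$$
So $\|\gamma\|\le C_1b/\rho$ at some time in $I$. Mark this time, and label the event by $b$ and by a function $g$ given by (ii). There are $K$ possible labels.

Take $k$ non-overlapping events with the same label, and let $t_1\le t_2$ be their first and last marked times. Put
$$\mathcal A=\int_{t_1}^{t_2}\|y'\|^2\ge(k-2)b,\qquad Y=\sup_{[t_1,t_2]}(\rho+\|y\|),\qquad S=\sup_{[t_1,t_2]}|g| .$$
We have $Y\le3\rho+\sqrt{|J|\mathcal A}$ and $\rho^2\le2b|J|$. Hence $Y^2\int_J w^2\le C\kappa^2(b+\mathcal A)$. By (i),
$$\mathcal E:=\int_{t_1}^{t_2}|g'+\langle Py',y'\rangle|\le C\int_{t_1}^{t_2}\big(wY\|y'\|+w^2Y^2+w(b+S)\big)\le C\kappa(b+\mathcal A+S).$$
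Also $S\le b+C\mathcal A+\mathcal E$, so $\mathcal E\le C\kappa(b+\mathcal A)$ when $\kappa$ is small. Since $|g|\le b$ at $t_1$ and $t_2$, we get $c\mathcal A\le2b+\mathcal E$. For small $\kappa$ this gives $\mathcal A\le Cb$, and hence $k\le C$.

Now choose events greedily from the left. At most $K$ events and one incomplete event cover all times with $\|y\|\le\rho$. Thus $\rho^{-1}\|y'\|\mathbf 1\{\|y\|\le\rho\}$ is tame. Summing over $\rho$ proves the lemma. ∎

### A.3 Proof of Proposition 2

We prove the following statement by induction on $j<d$.

> $(\mathcal P_j)$ Let $\Sigma\subset\mathbb B$ be nonempty, compact and semialgebraic, with $\dim\Sigma\le j$. Let $h$ be semialgebraic and locally Lipschitz on the interior of $\mathbb B$, with $|h|\le1$ and $\|\nabla h\|\le K/(\varepsilon+\mathrm{dist}(\cdot,\Sigma))$ a.e. Then $|(h\circ x)'|$ is tame.

By Lemma 1, the function in the proposition satisfies the hypothesis of $(\mathcal P_{d-1})$.

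**Base case.** Here $\Sigma$ has at most $K$ points. For each such point $z$, apply Lemma 4 on intervals of length at most $cT$, with
$$y=x-z,\qquad P=A(x)^{-1},\qquad\gamma=\nabla f(x),\qquad w=C/T .$$
The functions $g$ are $f(x)-c_i$, with constants $c_i$ from Lemma 2. Summing over $z$ gives $(\mathcal P_0)$. The argument also shows that $\|x'\|$ is tame.

Now let $\dim\Sigma=j\ge1$.

**Step 1: cells.** Sort the smooth points of $\Sigma$ by the largest Plücker coordinate of their tangent space, and take cylindrical decompositions. Outside a set of smaller dimension, $\Sigma$ is then a union of $K$ graphs. After permuting coordinates, each has the form
$$Z=\{s(u)=(u,\alpha(u)):u\in U\},\qquad U\subset\mathbb R^j\text{ open},\quad\alpha\in C^2,\quad\|D\alpha\|\le C .$$
For each graph, define
$$\mathsf N(u)=(-D\alpha,\ I)^\top,\quad E(u)=A(s(u))^\top\mathsf N(u),\quad\Psi(u,y)=s(u)+E(u)y,\quad F=f\circ\Psi .$$
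Then $\mathsf N^\top Ds=0$, and $P=\mathsf N^\top E$ satisfies $P+P^\top\succeq cI$.

Collect the following $K$ bounded functions $\varphi$ on $U$:

- the entries of $E$, divided by $C$;
- the functions of Lemma 3 for each $g=F-c_i$, where $\rho,b$ range as in Lemma 4 and the $c_i$ come from Lemma 2;
- the functions of Lemma 3 for $g=h\circ\Psi$, with $b=1$ and $\rho=\varepsilon$, on the $C^1$ locus of $g$ in
$$\mathcal W=\{\|y\|<C,\ \ \Psi\in\mathrm{int}\,\mathbb B,\ \ \|y\|<C(\varepsilon+\mathrm{dist}(\Psi,\Sigma))\}.$$

Shrink $U$ as Lemma 3 requires. Shrink it further so that Lemma 1 applies to every $\varphi$ and to the entries of $D\alpha$.

On $\mathcal W$ we have $\|\nabla_y(h\circ\Psi)\|\le K/(\varepsilon+\|y\|)$. Therefore
$$|d(h\circ\Psi)(u',y')|\le K\sum_\varphi|d\varphi(u)u'|+\frac{K\|y'\|}{\varepsilon+\|y\|}\tag{3}$$
at almost every point. The right side is continuous. So, by mollification, (3) holds at almost every time along any Lipschitz curve in $\mathcal W$.

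Let $\Sigma'$ be the union of the frontiers of the graphs $Z$ and the closure of $\Sigma\setminus\bigcup Z$. It is compact and nonempty, and $\dim\Sigma'<j$. Put
$$R=\mathrm{dist}(\cdot,\Sigma'),\qquad q_Z=\frac{\varepsilon+\mathrm{dist}(\cdot,Z)}R,\qquad q=\frac{\varepsilon+\mathrm{dist}(\cdot,\Sigma)}R .$$
The gradients of $\min(q_Z,1)$ and $\min(q,1)$ are at most $4/(\varepsilon+R)$.

**Step 2: coordinates near a cell.** Let $q_Z(x)<5c_0$, where $c_0$ is a small constant of type $c$. The nearest point of $\bar Z$ then has the form $s(u_0)$ with $u_0\in U$. A segment from $u_0$ to $\partial U$ lifts to a path ending in $\Sigma'$, so $\mathrm{dist}(u_0,\partial U)\ge cR$. Hence $\|D^2\alpha\|+\|DE\|\le C/R$ on a ball of radius $cR$ about $u_0$.

The matrix $D\Psi(u_0,0)=[Ds,\ E]$ has an inverse of norm at most $C$, as one sees by multiplying by $\mathsf N^\top$. By the inverse function theorem, $x=\Psi(u,y)$ has a unique solution with $\|y\|\le cR$. Uniqueness is global because any such solution has $u$ close to $u_0$. The solution is $C^1$ in $x$, with derivative at most $C$, and $\|y\|\le C\,\mathrm{dist}(x,Z)$.

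Differentiate $x=\Psi(u,y)$ along the curve and multiply by $\mathsf N^\top$. Using
$$\nabla_yF=\mathsf N^\top A(s(u))\nabla f(x),\qquad\|\nabla f(x)\|\le C(\|x'\|+\varepsilon/T),$$
we obtain
$$\|Py'+\nabla_yF\|\le C\big(\|(E\circ u)'\|+\|x'\|+1/T\big)(\varepsilon+\|y\|).\tag{4}$$

**Step 3: induction.** Let $\chi$ be piecewise linear, equal to $1$ on $[0,3c_0]$ and to $0$ beyond $4c_0$. Each function $\chi(q_Z)\,\varphi(u(\cdot))$, extended by zero, has gradient at most $C/(\varepsilon+R)$. By $(\mathcal P_{j-1})$, the function
$$w=C\Big(\frac1T+\|x'\|+\sum_{Z,\varphi}\Big|\frac d{dt}\big[\chi(q_Z(x))\,\varphi(u(x))\big]\Big|\Big)$$
is tame. So is the absolute derivative of each $\min(q_Z(x),1)$.

Split time into $K$ intervals $J$ on which $|J|\int_Jw^2\le\kappa^2$ and each $\min(q_Z,1)$ varies by less than $c_0$. If $q_Z<2c_0$ somewhere on $J$, then $q_Z<3c_0$ throughout $J$. In that case Lemma 4 applies with $\gamma=\nabla_yF$ and $g=F-c_i$, by (4) and Lemmas 2 and 3. So $\|y'\|/(\varepsilon+\|y\|)$ is tame on $J$.

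At a time when $q<2c_0$, the nearest point of $\Sigma$ lies in some $Z$. For this graph, $q_Z=q$ and $(u,y)\in\mathcal W$. Thus (3) bounds $|(h\circ x)'|$ at these times by a tame function.

For the remaining times, let $\tilde\chi$ be piecewise linear, equal to $0$ on $[0,c_0/2]$ and to $1$ on $[c_0,\infty]$. The function $h\,\tilde\chi(q)$ equals $h$ where $q>c_0$. Its gradient is at most $K/(\varepsilon+R)$, so $(\mathcal P_{j-1})$ applies to it. This proves $(\mathcal P_j)$. ∎

## Appendix B. Proof of Theorem 1

Put $G=m^8$. A symmetric matrix is *$\tau$-gapped* if each of its eigenvalues is either *slow*, meaning $\tau|\lambda|\le1/G$, or *fast*, meaning $\tau|\lambda|\ge G$. We write $\Pi$ for the orthogonal projection onto the slow eigenspace, and $\Pi^\perp=I-\Pi$.

We use three classical facts about polynomials.

- **(F1)** Let $g$ be holomorphic and bounded by $1$ on a complex ball of radius $r$. Its Taylor polynomial $\mathsf T_mg$ is bounded by $m+1$ there, and $\|g-\mathsf T_mg\|\le2^{-m}$ on the ball of radius $r/2$. If $g$ is a polynomial of degree at most $m$, then $\|g\|\le C$ and $\|Dg\|\le Cm/r$ on the ball of radius $r(1+1/m)$.
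- **(F2)** (Markov, Bernstein) Let a polynomial of degree at most $k$ be bounded by $1$ at the integers of an interval of length $\ell\ge4k^2$. Within complex distance $\ell/k^2$ of the interval, it is bounded by $C$ and its derivative by $Ck^2/\ell$.
- **(F3)** (Ehlich–Zeller) On an interval, the supremum of a polynomial of degree at most $N/2$ is at most $3/2$ times its maximum at the $N$ Chebyshev nodes.

**Local polynomial models.** Near $x_0\in\Theta$, replace $f$ and $B^{-1}$ by their Taylor polynomials of degree $m$, and define $\Phi$ by (1). On the complex ball of radius $1/(4M)$, this changes these functions and their first two derivatives by $O(2^{-m})$. This error is negligible compared with every $\mathrm{tol}(\tau)$. In local arguments we make this replacement without changing notation.

### B.1 Decay of transients

**Lemma 5.** *Let $\tau\ge G$ be even and $\|B_0\|\le C$. For integers $|s-t|\le\tau$, let $D_s$ be diagonal matrices of norm at most $C$, whose entries change by a relative amount at most $C/(G\tau)$ per step. Suppose that $D_t$ is $\tau$-gapped and that $B_0+B_0^\top-D_s\succeq cI$. If $\Pi z_t=0$ and*
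$$\|B_0\Delta z_s+D_sz_s\|\le\frac CG\Big(\|\Delta z_s\|+\frac{\|z_s\|}\tau\Big)+\beta\qquad(t-\tau\le s<t+\tau),$$
*then $\|z_t\|\le C\tau\big(\beta+e^{-cG}\max_s\|z_s\|\big)$.*

*Proof.* Let $E_s=\langle z_s,D_sz_s\rangle$. Expand
$$\Delta E_s=2\langle D_sz_s,\Delta z_s\rangle+\langle\Delta z_s,D_s\Delta z_s\rangle+\langle z_{s+1},(\Delta D_s)z_{s+1}\rangle .$$
The last term is at most $C\|z_{s+1}\|\,\|D_sz_{s+1}\|/(G\tau)$. Substituting the hypothesis for $D_sz_s$ gives
$$\Delta E_s\le-c\|\Delta z_s\|^2+\frac{C\|z_s\|^2}{(G\tau)^2}+C\beta^2 .\tag{5}$$
Treating slow and fast coordinates separately gives
$$|E_s|\le\frac{C\|z_s\|^2}{G\tau}+\frac{C\tau}G\big(\|\Delta z_s\|^2+\beta^2\big).\tag{6}$$

Put $S_k=\sum_{|s-t|\le k}\|\Delta z_s\|^2$ and $Z_k=\max_{|s-t|\le k}\|z_s\|$, and let $\tau/2\le k<\tau$. On this range of $s$, the oscillation of $z$ is at most $\sqrt{2\tau S_k}$. The slow part of $z$ vanishes at $t$. At some $s$ we have $\|\Delta z_s\|^2\le S_k/\tau$, and there the hypothesis controls the fast part through $\|\Pi^\perp z_s\|\le C\tau\|D_sz_s\|/G$. Together these give
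$$Z_k^2\le C\tau S_k+C\tau^2\beta^2 .$$

Sum (5) from $t-k$ to $t+k-1$, and use (6) at both ends. After absorbing the term $CS_k/G$, we get
$$S_{k-1}\le\frac{C\tau}G(S_k-S_{k-1})+C\tau\beta^2 .$$
Iterating from $k=\tau-1$ downward gives $S_{\tau/2}\le e^{-cG}S_{\tau-1}+C\tau\beta^2$. The bound on $Z_{\tau/2}$ finishes the proof. ∎

### B.2 Interpolating slow stretches by a flow

Put $r=G^{-2d-2}$.

**Lemma 6.** *Let $x_0\in\Theta$ satisfy $\|\Phi(x_0)-x_0\|\le r^2$. Consider a stretch of an $\epsilon_0$-orbit inside $\mathbb B(x_0,r/16)$. There is a polynomial matrix $A$ of degree at most $m$, bounded by $C$ on the complex ball of radius $r/2$ about $x_0$, with $A+A^\top\succeq cI$ at the real points of that ball, such that the following holds. After discarding $K$ indices at each end of the stretch, there is a Lipschitz curve $x$ in $\mathbb B(x_0,r/8)$ with*
$$x(t)=\theta^t\text{ at integers},\qquad\|x'+A(x)\nabla f(x)\|\le K\epsilon_0 .$$

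*Proof.* Put $H_0=\nabla^2f(x_0)$ and $B_0=B(x_0)$. Each eigenvalue of $H_0$ violates the gap condition for at most one $\tau\in\{G,G^3,\dots,G^{2d+1}\}$. So $H_0$ is $\tau$-gapped for one of these values, and $r\le1/(G\tau)$. For complex $x$ with $\|x-x_0\|\le4r$,
$$B_0(\Phi(x)-x)=-H_0(x-x_0)+O(r^2),\qquad B_0(D\Phi(x)-I)=-H_0+O(r).\tag{7}$$

*An almost invariant manifold.* By (W.2), the symmetric part of $\Pi B_0\Pi$ is at least $c$ on the slow space. Hence every vector $Y$ can be written uniquely as $Y=B_0X+H_0h$, with $X$ slow and $h$ fast. Moreover $\|X\|\le C\|Y\|$ and $\|h\|\le C\tau\|Y\|/G$.

Let $\varrho=r/(\tau\sqrt G)$. Let $\mathcal Y$ be the set of real polynomial maps $Y(u)$ of degree at most $m$, defined on the slow space and bounded by $\varrho$ for complex $\|u\|\le r$. This set is compact and convex. Each $Y\in\mathcal Y$ determines polynomials $X(u)$ and $h(u)$. Let $\phi_s$ be the flow of $X$, and put
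$$W(u)=x_0+u+h(u),\qquad\mathcal E=B_0(W\circ\phi_1-\Phi\circ W).$$
By (F1), the flow moves points by $O(\varrho)\le r/m$ in unit time. By (F1) and (7),
$$\mathcal E=Y+O\Big(\frac{m\varrho^2}r+\frac{m\varrho}{G^{3/2}}+\frac r{G\tau}+r^2\Big)=Y+O\Big(\frac{m\varrho}{\sqrt G}\Big).$$
So $Y\mapsto\mathsf T_m(Y-\mathcal E)$ maps $\mathcal Y$ continuously into itself. At a Brouwer fixed point, $\mathsf T_m\mathcal E=0$. Hence
$$W\circ\phi_1=\Phi\circ W+O(2^{-m})\qquad\text{for }\|u\|\le r/2 .\tag{8}$$

*The orbit follows the manifold.* Let $t$ be at least $\tau$ indices from both ends of the stretch, and put $u_t=\Pi(\theta^t-x_0)$. In time $\tau$, the flow moves $u_t$ by $O(r/\sqrt G)$. By (7) and (8), Lemma 5 applies to
$$z_s=\theta^s-W(\phi_{s-t}u_t),$$
in an eigenbasis of $H_0$ and with $\beta=C\epsilon_0$. It gives $\|\theta^t-W(u_t)\|\le K\epsilon_0$. By (8), also $\|\theta^{t+1}-W(\phi_1u_t)\|\le K\epsilon_0$. For $0\le s\le1$, define $x(t+s)$ as $W(\phi_su_t)$ plus the affine correction that matches both endpoints.

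*The vector field.* Put $\Gamma(u)=\int_0^1D(W\circ\phi_s)(u)\,ds$. Since $X\circ\phi_s=D\phi_s\,X$, we have $W\circ\phi_1-W=\Gamma X$. Define
$$\tilde B(u)=B(W(u))\,\Gamma(u)\,\Pi+C_2\,\big(I-DW(u)\,\Pi\big).$$
On the slow space, $\Pi\,DW$ is the identity. Thus (1) and (8) give
$$\tilde B\,DW\,X=B(W)\,\Gamma X=-\nabla f(W)+O(2^{-m}).$$
Furthermore, $\tilde B=B_0\Pi+C_2\Pi^\perp+O(m/\sqrt G)$ on the complex ball of radius $r$. For a large $C_2\le C$, the leading matrix has symmetric part at least $cI$. Take $A$ to be the Taylor polynomial of degree $m$ of $\tilde B(\Pi(x-x_0))^{-1}$. The velocity of $W(\phi_su_t)$ is $DW\,X$, so the stated bound follows. ∎

### B.3 Completion of the proof

**Step 1: the path has length at most $K$.** By (1) and (W.2),
$$f(\theta^{t+1})\le f(\theta^t)-c\|\nabla f(\theta^t)\|^2+C\epsilon_0 .$$
Fix a power of two $\gamma\in[2^{-\Lambda},C]$, and consider the indices with $\gamma<\|\nabla f(\theta^t)\|\le2\gamma$. Cover $\Theta$ by $C$ balls carrying polynomial models. By Lemma 2, the values $f(\theta^t)$ at these indices lie in $K$ intervals of length $\gamma$.

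If $k$ of the values lie in one interval, then $(k-1)c\gamma^2\le\gamma+CT\epsilon_0$. So these indices contribute at most $K$ to the length. Now sum over $\gamma$. The indices with smaller gradient contribute at most $C$.

**Step 2: windows.** Partition time greedily. At a starting index $t$, take a singleton if $\|\Phi(\theta^t)-\theta^t\|>r^2$. Otherwise take the maximal stretch inside $\mathbb B(\theta^t,r/16)$. Each window except the last accounts for path length at least $r^2/2$, so there are $K$ windows. Apply Lemma 6 to each window of the second kind, and make the discarded indices singleton epochs.

**Step 3: polynomial arcs.** Rescale $\mathbb B(x_0,r/4)$ to the unit ball, and multiply $f$ by $16/r^2$. The field $V=-A\nabla f$ is then bounded by $C$ on the complex ball of radius $2$. Proposition 2 applies with horizon $2^\Lambda$ and $\varepsilon=2^{-5\Lambda^2}$.

Put $v_0=\mathrm{id}$ and $v_{i+1}=Dv_i\,V$. For $i\le\Lambda+1$, these are polynomials of degree at most $K$. Cauchy estimates bound them and their derivatives on $\mathbb B$ by $(C\Lambda)^{\Lambda+2}\le2^{\Lambda^2}$. With $\nu=2^{-3\Lambda^2}$, it follows that
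$$\|(v_i\circ x)'-v_{i+1}\circ x\|\le\nu .\tag{9}$$

By Proposition 2 and (2), time splits into $K$ intervals on which every coordinate $P$ of every $v_i\circ x$ satisfies $\int|P'|/(\nu+|P|)\le1/10$. Fix one such interval, of length $\ell$. Let $a_i$ be the maximum of $\|v_i\circ x\|_\infty$ on it.

The coordinate attaining $a_{i+1}$ oscillates by at most $(\nu+a_{i+1})/10$. Integrating (9) in that coordinate gives $\ell(0.9a_{i+1}-1.1\nu)\le2a_i$. Hence
$$\ell a_{i+1}\le3a_i+2\ell\nu,\qquad\text{and so}\qquad\ell^{\Lambda+1}a_{\Lambda+1}\le2\cdot3^{\Lambda+1}.$$
Let $t_0$ be the left endpoint. Integrating (9) repeatedly shows that $x(t)$ differs from $\sum_{i\le\Lambda}v_i(x(t_0))(t-t_0)^i/i!$ by at most
$$\frac{C\,3^\Lambda}{(\Lambda+1)!}+C\Lambda\,\nu\,2^{\Lambda(\Lambda+1)}\le\epsilon_1 .$$
Undoing the rescaling only reduces the error. ∎

## Appendix C. Proof of Theorem 2

**Accuracy.** By (F3), an accepted polynomial stays within $2/\Lambda$ of $\theta^t$. In the local model at $\theta^t$, its residual is a polynomial of degree at most $2m^2$. By (F3) again, the true residual is at most $2\,\mathrm{tol}(\tau)\le\epsilon_0$ on all of $[t,t+\tau]$.

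Theorem 1 therefore applies to the output $\theta^0,\dots,\theta^{T'}$. It remains to count iterations.

### C.1 Singular times

On each epoch, use its polynomial $p$ and a local model. Select semialgebraically an orthogonal matrix $U(s)$ and a diagonal matrix $D(s)$ with
$$\nabla^2f(p(s))=U(s)D(s)U(s)^\top .$$
On each of $K$ subintervals, each entry $g$ of $U$ or $D$ is either zero or a continuous root of an irreducible polynomial $Q(s,g)$ of degree at most $K$.

Let $\mathcal S$ consist of the endpoints of all epochs and subintervals, together with the real parts of the zeros of the discriminant, leading coefficient and constant coefficient of each $Q$. Then $|\mathcal S|\le K$.

Let $\sigma=\mathrm{dist}(t,\mathcal S)$. On the disc of radius $\sigma$ about $t$, a nonconstant entry $g$ is holomorphic, has no zeros, and takes each value at most $K$ times. Consequently
$$|g'/g|\le K/\sigma\quad\text{on the disc of radius }\sigma/2 .$$
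Otherwise, by Bloch's theorem, the image of $\log g$ would contain a disc with more than $K$ points congruent modulo $2\pi i$.

Call a dyadic interval $I$ that meets $[0,T']$ *far* if $\mathrm{dist}(I,\mathcal S)\ge K_1|I|$, where $K_1\le\Lambda^a$ is sufficiently large. A far interval lies in a single epoch, whose length is at least $K_1|I|$.

Let $[t-\tau,t+\tau]$ be far, with $\tau\ge G$. Apply (F2) to $p$ and to its residual. For complex $s$ with $|s-t|\le5\tau$, we obtain
$$\|p(s+1)-\Phi(p(s))\|\le C\epsilon_1,\qquad\|p'\|+\|\nabla f(p)\|+\|U'\|\le\frac C{G\tau},\qquad|D_{ii}'|\le\frac{|D_{ii}|}{G\tau}.$$
Put $B_0=U(t)^\top B(p(t))U(t)$. By (W.2), $B_0+B_0^\top-D(s)\succeq cI$ for real $s$ in this range.

We have $D\Phi=I-B^{-1}\nabla^2f+O(\|\nabla f\|)$. So every function $\zeta=Uz$ satisfies
$$U^\top B(p)\big[\zeta(s+1)-D\Phi(p)\zeta(s)\big]=B_0\Delta z+D(s)z+O\Big(\frac{\|\Delta z\|+\|z\|/\tau}G\Big).\tag{10}$$

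### C.2 Long steps are accepted

The time intervals of the iterations are dyadic, and we call them *blocks*. A dyadic interval is *split* if it strictly contains a block.

**Lemma 7.** *Let $[t-\tau,t+\tau]$ be far, with $\tau\ge G$, and suppose that $D(t)$ is $\tau$-gapped. Then its two halves are not both split.*

*Proof.* Suppose that both halves are split. Then all step errors in the interval are at most $\beta=2\,\mathrm{tol}(\tau/2)$. Also, the algorithm tried and rejected $\tau$ at time $t$. We show that this trial succeeds. Put $\omega=\Lambda^{-\Lambda/2}$, so that $\epsilon_1+\omega^2\le\omega/(G\tau)$.

*Step 1: an accurate polynomial orbit exists.* Consider real polynomials $Z=Z_1+Z_2$ of degree at most $m$, with $Z_1$ slow and $Z_2$ fast, such that
$$\|Z_1\|\le\omega,\qquad\|Z_2\|\le\omega/\sqrt G\qquad\text{on the disc }|s-t|\le4\tau .$$
Put $\hat q=p+UZ$ and $\mathcal E=U^\top B(p)[\hat q(s+1)-\Phi(\hat q(s))]$. Let $B_{11}$ be the slow block of $B_0$, whose inverse has norm at most $C$. Let $D_2$ be the fast block of $D$. By (10) and (F1),
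$$B_{11}^{-1}\Pi\mathcal E=Z_1'+O\Big(\frac{m^2\omega}{\tau\sqrt G}\Big),\qquad D_2^{-1}\Pi^\perp\mathcal E=Z_2+O\Big(\frac{m\omega}G\Big).$$
Since $G=m^8$, the following continuous map preserves this compact convex set of polynomials:
$$Z_1\mapsto\Pi U(t)^\top(\theta^t-p(t))+\int_t^s\mathsf T_{m-1}\big[Z_1'-B_{11}^{-1}\Pi\mathcal E\big],\qquad Z_2\mapsto\mathsf T_m\big[Z_2-D_2^{-1}\Pi^\perp\mathcal E\big].$$
At a Brouwer fixed point, $\mathcal E$ vanishes to order $m$ at $t$. So $\hat q$ has residual $O(2^{-m})$ for $|s-t|\le2\tau$.

Put $z_s=U(s)^\top(\theta^s-\hat q(s))$. By construction, $\Pi z_t=0$. Both $\theta^s$ and $\hat q(s)$ are within $C\omega$ of $p(s)$. Hence (10) shows that Lemma 5 applies, and it gives $\|\theta^t-\hat q(t)\|\le C\tau\beta$.

Define $q_*=\mathsf T_m\hat q+\theta^t-\hat q(t)$. This polynomial starts at $\theta^t$ and is within $C\omega$ of $p$ on $[t,t+\tau+1]$. Its residual on $[t,t+\tau]$ is at most $\beta_*=C\tau\beta$.

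*Step 2: the least-squares problem is well conditioned.* Let $\zeta$ have degree at most $m$, with $\zeta(t)=0$. Write $\|\zeta\|_\infty$ for its supremum on $[t,t+\tau+1]$. Let $b$ be the supremum of $\|\zeta(s+1)-D\Phi(p(s))\zeta(s)\|$ on $[t,t+\tau]$.

For $z=U^\top\zeta$, Markov's inequality gives $\|\Delta z\|\le Cm^2\|\zeta\|_\infty/\tau$. The fast rows of (10) bound $\Pi^\perp z$. Summing the slow rows from $t$ bounds $\Pi B_0z$. At integer times this gives
$$\|\Pi^\perp z(s)\|+\|\Pi B_0z(s)\|\le C\tau b+Cm^2\|\zeta\|_\infty/G .$$
Since $B_{11}$ is invertible, the same bound holds for $\|z(s)\|$. By (F2) we can absorb the last term, so
$$\|\zeta\|_\infty\le C\tau b .\tag{11}$$
By (F3), $b$ may be replaced by the Euclidean norm of the values at the nodes. As $\tau\sqrt N\omega$ is negligible, (11) also holds for the true $D\Phi$ along any curve within $C\omega$ of $p$.

*Step 3: Gauss–Newton converges.* Extrapolation from the equispaced points amplifies errors by at most $(6e)^\Lambda$. So the predictor is within $(6e)^\Lambda\epsilon_1\le\omega$ of $p$.

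Let $e_j$ be the $j$-th corrected polynomial minus $q_*$. Then $\|e_0\|_\infty\le C\omega$. Let $\mathcal L_j$ be the linear operator in the $j$-th least-squares problem. The vector being minimized equals $\mathcal L_je_{j+1}+b_j$, where each entry of $b_j$ is at most $\beta_*+C\|e_j\|_\infty^2$. At the minimum, $-\mathcal L_je_{j+1}$ is an orthogonal projection of $b_j$. By (11),
$$\|e_{j+1}\|_\infty\le C\tau\sqrt N\,\big(\beta_*+\|e_j\|_\infty^2\big).$$
The iterates therefore stay within $C\omega$ of $p$, and so within $1/\Lambda$ of $\theta^t$. They converge quadratically until the error is $O(\tau\sqrt N\beta_*)$. After $\Lambda$ corrections, the residual is at most
$$C\tau^2\sqrt N\beta\le2^{3\Lambda}\,\mathrm{tol}(\tau/2)=\mathrm{tol}(\tau).$$
The trial is accepted, which is a contradiction. ∎

### C.3 Counting

Consider the dyadic subintervals of $[0,2^\Lambda]$ that meet $[0,T']$. At most $K$ of them are not far. Hence there are at most $K$ maximal far intervals.

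On a maximal far interval, each eigenvalue changes by a factor at most $2$. So, with at most $d\log_2(8G^2)+\log_2G$ exceptions, every dyadic length $\tau$ satisfies $\tau\ge G$ and makes $D$ $\tau$-gapped throughout that interval.

Now descend the dyadic tree inside this interval. By Lemma 7, the number of split intervals does not increase at a non-exceptional level. At an exceptional level it at most doubles. Each level thus contains at most $G(8G^2)^d$ split intervals.

There are $\Lambda+1$ levels, and every block is a child of a split interval. Therefore at most $K$ blocks start before $T'$. ∎

## Appendix D. Proofs for the Methods and the Statistical Models

Here constants may depend on the model, but not on $n$ or $\delta$.

### D.1 Proof of Proposition 1

In (a), take $B=I/\eta$. In (c), let $\mathcal F$ be the stated loss, and take
$$B=\frac1\eta\begin{pmatrix}(1-\beta)I&\beta I\\-\beta I&\beta I\end{pmatrix}.$$
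Then (1) holds, and
$$B+B^\top-\nabla^2\mathcal F=\mathrm{diag}\Big(\frac{2(1-\beta)}\eta I-\nabla^2f,\ \frac\beta\eta I\Big).$$
In both cases $B$ is constant and the matrix inequality holds along the whole step. Taylor's formula then gives the descent inequality.

In (b), put $g=\Phi(\theta)-\theta$. Since the surrogate touches $f$ from above,
$$\nabla Q_i(x_i|x)=\nabla_if(x),\qquad\nabla^2Q_i(x_i|x)\succeq\nabla_{ii}^2f(x).$$
Stationarity of the update for block $i$ reads
$$0=\nabla_if(\theta)+\sum_{j<i}\bar H_{ij}g_j+\bar Q_ig_i ,$$
where $\bar H_{ij}$ and $\bar Q_i$ are Hessian blocks of $f$ and $Q_i$, averaged along segments. This is (1), with $B$ block triangular and its diagonal blocks positive definite. Moreover,
$$B+B^\top-\nabla^2f=\mathrm{diag}\big(2\nabla^2Q_i-\nabla^2_{ii}f\big)+O(\|g\|),$$
which is uniformly positive definite for small $g$. Strong convexity gives a decrease of at least $c\|g_i\|^2$ in each block. The holomorphic implicit function theorem gives (W.1). ∎

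### D.2 Proof of Theorem 3

Put $R(x,\theta)=p_\theta(x)/p_{\theta^*}(x)-1$, $F=\mathbb ER^2=\chi^2$, and $F_n=f_n-f_n(\theta^*)$. The function $F$ is analytic, and we may assume that $F\not\equiv0$. Write $\mathbb P_n$ for the sample mean.

**Normal form.** We use Hironaka's theorem as in [19]. There is a proper analytic surjection $\pi$ onto a neighborhood of $\theta^*$ such that, near each point of $\pi^{-1}(\theta^*)$, we have $F\circ\pi=u^{2k}$ in suitable coordinates, with a multi-index $k\ne0$. The images of finitely many small charts cover a ball about $\theta^*$.

In a chart, $\|R\|_{L^2}=|u^k|$. So the Taylor coefficients of $R$ at monomials not divisible by $u^k$ vanish almost surely. Hence $R=u^kb(x,u)$, where
$$\mathbb Eb=0,\qquad\mathbb Eb^2=1,$$
and $|b|\le C\Xi$ on a complex polydisc. Put $b_i=k_ib+u_i\partial_ib$. Then $\mathbb Eb_i=0$ and $\mathbb E\,bb_i=k_i$. Direct computation gives
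$$F_n=-u^k\,\mathbb P_nb+u^{2k}\,\mathbb P_n\Big[b^2\!\int_0^1\frac{s\,ds}{1+sR}\Big],\qquad u_i\partial_iF_n=-u^k\,\mathbb P_nb_i+u^{2k}\,\mathbb P_n\Big[\frac{bb_i}{1+R}\Big].$$

The two brackets are dominated by $C\Xi^3$. At $u=0$ their means are $1/2$ and $k_i$. By the uniform law of large numbers, with probability tending to one, on small charts the first sample mean lies in $[1/4,1]$ and the second is at least $1/2$ whenever $k_i\ge1$.

Cauchy's formula on a torus gives $\mathbb E\sup(|\mathbb P_nb|^2+|\mathbb P_nb_i|^2)\le C/n$. So with probability at least $1-\delta/2$, all the means $\mathbb P_nb$ and $\mathbb P_nb_i$ are bounded by $\nu=\sqrt{C/(n\delta)}$.

Among the indices with $k_i\ge1$, choose one for which $|u_i|$ is smallest. Then $|u_i|\le F^\kappa$ for a fixed $\kappa\in(0,1/4]$. On a ball $\mathbb B(\theta^*,r_2)$, we obtain
$$F/4-\nu\sqrt F\le F_n\le F+\nu\sqrt F,\qquad F_n>20\nu^2\ \Longrightarrow\ \|\nabla f_n\|\ge cF_n^{1-\kappa}.\tag{12}$$

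**The orbit.** The gradient $\nabla f_n$ converges uniformly to a continuous function that vanishes at $\theta^*$. So, for a small fixed $r_1$, steps from $\mathbb B(\theta^*,r_1)$ land in $\mathbb B(\theta^*,r_2/2)$.

Put $V_t=F_n(\theta^t)+\nu^2$, which is nonnegative by (12). While the orbit stays in $\mathbb B(\theta^*,r_1)$, Theorem 2 gives
$$V_{t+1}\le V_t-c\|\nabla f_n(\theta^t)\|^2+n^{-3},\qquad\|\theta^{t+1}-\theta^t\|\le C\|\nabla f_n(\theta^t)\|+n^{-3}.$$

Until the first time that $V_t\le21\nu^2$, the error terms are negligible by (12). Hence
$$V_{t+1}\le V_t-cV_t^{2-2\kappa},\qquad\|\theta^{t+1}-\theta^t\|\le C(V_t^\kappa-V_{t+1}^\kappa).$$
This phase lasts $O(n^{1-2\kappa})<T$ steps. Its path length is at most $CV_0^\kappa$.

From then until time $T$, we have $V_t\le22\nu^2$ and $\sum_t\|\nabla f_n(\theta^t)\|^2\le C\nu^2$. By Cauchy–Schwarz, the remaining path length is $O(\nu\sqrt T)=o(1)$.

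For small $r_0$ and large $n$, the orbit therefore never leaves $\mathbb B(\theta^*,r_1)$. By (12), $F(\theta^T)\le C\nu^2$. Theorem 2 bounds the number of iterations. ∎

### D.3 Proofs of the corollaries

**Corollary 1.** Least squares is maximum likelihood in this model. The difference $\mu=\mu_\theta(X)-\mu_{\theta^*}(X)$ is holomorphic and bounded on a complex ball. The likelihood ratio is $\exp((\xi\mu-\mu^2/2)/\sigma^2)$, so (W.3) holds with $\Xi=e^{C(1+|\xi|)}$.

With probability tending to one, $f_n$ is bounded by a constant on that ball. Proposition 1(a) then applies with constants independent of $n$. Finally,
$$\chi^2=\mathbb E\,e^{\mu^2/\sigma^2}-1\ge\mathbb E\mu^2/\sigma^2 .\qquad∎$$

**Corollary 2.** The complete-data density is $\exp(\langle\theta,S(x,j)\rangle-\mathcal Z(\theta))$, where $\nabla^2\mathcal Z\succ0$ and $\|S(x,j)\|\le C(1+\|x\|^2)$. Let $\bar S_n(\theta)$ be the E-step average of $S$. Then
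$$\Phi_n=(\nabla\mathcal Z)^{-1}\circ\bar S_n,\qquad B(\theta)=\int_0^1\nabla^2\mathcal Z\big(\theta+s(\Phi_n(\theta)-\theta)\big)\,ds .$$
This is Proposition 1(b) with one block. The bounds on $B^{\pm1}$ at real points and the constants in (W.2) depend only on $\mathcal K$.

A complex perturbation of $\theta$ of size $c/\log^2n$ multiplies each term of each mixture density by a number within $1/2$ of $1$. So $f_n$ and $\bar S_n$ are holomorphic and $O(\log^2n)$ on such balls. On balls of radius $c/\log^4n$, the statistic $\bar S_n$ moves by at most a small constant. Hence $\Phi_n$, $B$ and $B^{-1}$ are holomorphic and bounded there. Each evaluation costs $O(n)$, which proves (i).

For (ii), on a ball of small radius $\rho$, assumption (W.3) holds with $\Xi=e^{C\rho(1+\|x\|^2)}$. On the real ball, $\Phi_n$ converges uniformly to the population EM map, which fixes $\theta^*$. Also $\max_i\|X_i\|\le\log n$ with probability tending to one. So (i) applies on a fixed ball about $\theta^*$, and Theorem 3 gives the result. ∎
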